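# The dimension costs half an eigenvector: Optimal stopping for Krylov PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) of a large data matrix must produce both the dimension of the principal subspace and a basis for it. We determine how many matrix-vector products this takes in the Gaussian spiked covariance model. The answer includes the leading constant, covers every fixed configuration of supercritical spikes, and holds over all adaptive algorithms. At moderate accuracy, the dimension costs as much as half an additional eigenvector, an overhead of at least 50% when the spikes are distinct. The overhead can vanish only when the required squared error is about $p^{-1/2}$ or less, where $p$ is the number of variables. The single-vector Lanczos method attains the optimum when it is stopped by a test on its recurrence coefficients, and it does not need the noise level. The lower bound rests on an exact reduction of adaptive algorithms to a Wishart observation of logarithmic size.

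## 1 Introduction

Data in signal processing, genetics and machine learning are commonly modeled as a few strong directions plus noise. Krylov methods find these directions using only products with the data matrix. The number of directions is seldom known, so the method must also decide when it has found them all.

Ubaru, Seghouane and Saad [1] proposed to solve both problems in one run, by using a model selection criterion to stop a Krylov iteration. They describe the dimension as coming at no additional cost, and their criterion is indeed cheap to evaluate. The dominant cost, however, is the number of products. We ask how many products simultaneous estimation requires, which stopping rule attains that number, and when it exceeds the cost of PCA with known dimension.

**Prior Work:** Classical dimension estimators work from the sample eigenvalues [2, 3]. The work closest to ours is by Abi Younes, Ding and Trogdon [4]. They pose the problem of counting spikes with a minimal number of products and give an estimator using $O(\log p)$ Lanczos steps. They also suggest stopping when the Lanczos coefficients are constant to within about $p^{-1/2}$. Our criterion is a version of that suggestion.

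For known rank, Krylov upper bounds appear in [5, 6]. Simchowitz, El Alaoui and Recht proved adaptive lower bounds, up to constants, for detecting a spike [7] and for PCA [8]. Lower bounds for low-rank approximation are given in [9, 10]. Zhang [11] found the sharp degree at which a polynomial filter recovers a single Wigner spike. None of these results identifies the cost of not knowing the dimension.

We borrow the use of a determinant to measure progress from [8], and a rotation argument from [12]. Wishart laws with different degrees of freedom were compared for rank lower bounds in [13].

**Contributions:** Normalize spike strengths so that the phase transition [14] is at $\theta=1$, and suppose that all strengths are at least $\theta_*>1$. Let $\Theta$ be the list of strengths and $m(\theta)$ the multiplicity of $\theta$. Suppose the subspace is wanted with squared error $p^{-a+o(1)}$. Put $u(\theta)=\log p/\log\theta$ and

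$$T_0=\max_{\theta\in\Theta}\,\big(m(\theta)+a\big)u(\theta),$$

$$T_*=\max\Big\{\tfrac12u(\theta_*),\ \max_{\theta\in\Theta}\big(m(\theta)+\max\{a,\tfrac12\}\big)u(\theta)\Big\}.$$

We prove that the optimal number of products is $(1+o(1))T_*$ when the dimension is unknown, compared with $(1+o(1))T_0$ when it is known. One algorithm attains $T_*$ on every instance (Theorem 4.1), and no consistent algorithm improves on it on any instance (Theorem 4.2).

The main difficulty is the bound $(m+\frac12)u$. Neither counting alone nor PCA alone is this expensive (Section 5). We must show that the work of recovering $m$ directions cannot be reused to exclude one more.

## 2 Preliminaries

**Notation:** We write $\ell=\log p$, and "whp" for "with probability tending to one". Positive constants $c,C$ may depend on all fixed parameters. The symbol $\tilde O$ hides a power of $\ell$, and $x\approx y$ means $\ell^{-C}\le x/y\le\ell^C$. The $j$th largest singular value is $s_j(\cdot)$, and $\|\cdot\|$ is the spectral norm.

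**Problem Formulation:** The columns of $X\in\mathbb R^{p\times n}$ are independent $\mathcal N(0,\Sigma)$, with

$$\Sigma=\sigma(I+U\Lambda U^T),\qquad \Lambda=\sqrt\gamma\,\mathrm{diag}(\theta_1,\dots,\theta_q).$$

Here $U$ has orthonormal columns, and $\gamma=p/n$ has a limit in $(0,\infty)$. An *instance* is a fixed list $\Theta$ with $\theta_1\ge\dots\ge\theta_q\ge\theta_*$. It may be empty, and empty maxima are zero. Let $P$ project onto the top $q$ eigenvectors $\phi_1,\dots,\phi_q$ of $S_n=XX^T/n$.

An algorithm is given $p,n,\theta_*$ and a tolerance $\epsilon=\epsilon_p\to0$ with $\log(1/\epsilon)/\ell\to a\in[0,\infty)$. It may request products $X^Tv$ (left queries) and $Xv$ (right queries), adaptively and at random. Each costs one unit, so a product with $S_n$ costs two. Arithmetic is exact.

The algorithm *succeeds* if it returns $Y$ with exactly $q$ orthonormal columns and $\|(I-P)Y\|^2\le\epsilon$. It is *consistent* if, on every instance, it succeeds whp uniformly in $U$.

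## 3 Proposed Method

Run Lanczos on $S_n$ from $g\sim\mathcal N(0,I/p)$, and let $\beta_1,\beta_2,\dots$ be the off-diagonal coefficients. With $w=\lceil\sqrt\ell\rceil$, the criterion at step $k$ is

$$k\ge\tfrac14u(\theta_*)+w\quad\text{and}\quad \frac{\max_{k-w\le i\le k}\beta_i}{\min_{k-w\le i\le k}\beta_i}\le1+\frac{\exp(\ell^{1/3})}{\sqrt p}.\tag{3.1}$$

### 3.1 Derivation

The criterion is invariant under shifts and scalings. We may therefore take $\sigma=1$ and let $\beta_k$ refer to

$$A=\big(S_n-(1+\gamma)I\big)/\sqrt\gamma,$$

whose eigenvalues we denote by $\alpha_1\ge\alpha_2\ge\cdots$. On this scale, the orthonormal polynomials of the Marchenko–Pastur law are $\pi_0=1$, $\pi_1=t+\sqrt\gamma$ and $\pi_{j+1}=t\pi_j-\pi_{j-1}$. They are monic, and

$$\pi_j(\vartheta+\vartheta^{-1})=\frac{(\vartheta+\sqrt\gamma)\vartheta^j-(\vartheta^{-1}+\sqrt\gamma)\vartheta^{-j}}{\vartheta-\vartheta^{-1}}.\tag{3.2}$$

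The following facts are standard in substance [15, 16]. Appendix A proves them in the form we need.

**Lemma 3.1.** *The following hold whp.*

*(a) For $i\le q$, we have $\alpha_i=\vartheta_i+\vartheta_i^{-1}$ with $\vartheta_i=\theta_i+\tilde O(p^{-1/2})$. If $i\ne j$ and $\theta_i=\theta_j$, then $|\vartheta_i-\vartheta_j|\approx p^{-1/2}$. Also $\alpha_{q+1}\le2+o(1)$.*

*(b) If $U_\theta$ and $\Phi_\theta$ collect the population and sample eigenvectors of strength $\theta$, then $s_{m(\theta)}(U_\theta^T\Phi_\theta)\ge c$.*

*(c) For all $i,j\le C\ell$,*
$$g^T(I-P)\pi_i(A)\pi_j(A)g=\delta_{ij}+\tilde O(p^{-1/2}).$$
*If one $g$ is replaced by an independent copy, the left side is $\tilde O(p^{-1/2})$.*

We now show that a strength of multiplicity $m$ produces $m$ equally spaced pulses in the sequence $\beta_k$. Define

$$d_k=\min_{\theta\in\Theta}\ \min_{1\le j\le m(\theta)}\big|2k/u(\theta)-j\big|.$$

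**Proposition 3.2.** *Whp, for all $k\le C\ell$,*
$$\beta_k^2=1+h_k+\tilde O(p^{-1/2}),$$
*where $0\le h_k\le C$ and $h_k\approx p^{-d_k}$. If $q=0$, then $h_k=0$.*

*Proof.* Let $\Delta_k$ be the Gram determinant of $g,\dots,A^{k-1}g$, so that $\beta_k^2=\Delta_{k+1}\Delta_{k-1}/\Delta_k^2$. Since the $\pi_j$ are monic, Lemma 3.1(c) gives

$$\Delta_k=\det(I+E_k+F_kF_k^T),\qquad\|E_k\|=\tilde O(p^{-1/2}),$$

where $(F_k)_{ji}=(\phi_i^Tg)\pi_j(\alpha_i)$ for $0\le j<k$ and $i\le q$.

Put $\omega_i=(\phi_i^Tg)(\vartheta_i+\sqrt\gamma)/(\vartheta_i-\vartheta_i^{-1})$, so that $\omega_i^2\approx1/p$ whp. Let $\tilde F_k$ have entries $\omega_i\vartheta_i^j$ for all integers $j<k$. After padding $F_k$ with zero rows, (3.2) gives $\|\tilde F_k-F_k\|=\tilde O(p^{-1/2})$. The function $\log(1+s^2)$ is Lipschitz, so

$$\Delta_k=\big(1+\tilde O(p^{-1/2})\big)\det(I+\tilde F_k^T\tilde F_k).$$

The entries of $\tilde F_k^T\tilde F_k$ are $\omega_i\omega_j(\vartheta_i\vartheta_j)^k/(\vartheta_i\vartheta_j-1)$. Expanding in principal minors and using Cauchy's determinant, the last determinant equals $\sum_{J\subseteq[q]}f_k(J)$, where

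$$f_k(J)=\prod_{i\in J}\frac{\omega_i^2\vartheta_i^{2k}}{\vartheta_i^2-1}\prod_{i<j\in J}\Big(\frac{\vartheta_i-\vartheta_j}{\vartheta_i\vartheta_j-1}\Big)^2.$$

This is the classical multi-soliton formula of the Toda lattice [17].

Draw $J,J'$ independently with probabilities proportional to $f_k$, and put $\lambda_J=2\sum_{i\in J}\log\vartheta_i$. Since $f_{k\pm1}(J)=e^{\pm\lambda_J}f_k(J)$,

$$\beta_k^2=\big(1+\tilde O(p^{-1/2})\big)\,\mathbb E\cosh(\lambda_J-\lambda_{J'}).$$

If $J$ contains $j_\theta$ indices of strength $\theta$, Lemma 3.1(a) gives

$$f_k(J)\approx\prod_\theta\ \prod_{j=1}^{j_\theta}p^{\,2k/u(\theta)-j},\tag{3.3}$$

with the outer product over distinct strengths. Hence the count vectors of $J$ and $J'$ differ with probability $\approx p^{-d_k}$. The same estimate holds for the probability that they differ by one in exactly one coordinate, and in that case $\cosh(\lambda_J-\lambda_{J'})-1\ge c$. This quantity is always bounded, and it is $\tilde O(1/p)$ when the counts agree. Take $h_k$ to be its expectation restricted to unequal counts. ∎

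Between consecutive pulses, the signal reaches the noise level $p^{-1/2}$ only briefly. This explains the window in (3.1).

### 3.2 Krylov subspace approximation

Let $\rho_k=\min_{\theta\in\Theta}\big(2k/u(\theta)-m(\theta)\big)$. The next lemma is proved in Appendix A.

**Lemma 3.3.** *Let $q\ge1$. Whp, at every step $k\le C\ell$ with $\rho_k\ge c/\sqrt\ell$, the top $q$ Ritz values of $A$ are $\alpha_i-o(1)$, and their Ritz vectors satisfy $\|(I-P)Y\|^2=\tilde O(p^{-\rho_k})$.*

Write $z(\theta)=1+\gamma+\sqrt\gamma(\theta+\theta^{-1})$.

> **Algorithm 1.** *Input:* products with $X$ and $X^T$, and the parameters $\theta_*,\epsilon$.
>
> Draw $g$. For $k=1,2,\dots$:
>
> 1. Take one Lanczos step with $S_n$. At the first step, record $\hat\sigma=g^TS_ng/g^Tg$.
> 2. Let $Y$ hold the Ritz vectors whose Ritz values exceed $\hat\sigma\,z\big(\frac{1+\theta_*}2\big)$.
> 3. If (3.1) holds and $\|(I-YY^T)S_nY\|^2\le\hat\sigma^2\epsilon/\ell$, return $Y$.
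>
> If $q$ is known, replace (3.1) by the condition that $Y$ has $q$ columns.

***Cost:*** Each step uses two products. All tests can be evaluated from the Lanczos coefficients.

***Choosing $\theta_*$:*** This is the weakest strength that the user wishes to guard against. It enters the cost only through the term $u(\theta_*)/2$.

## 4 Analysis

### 4.1 Consistency and stopping time

**Theorem 4.1.** *Algorithm 1 is consistent, and whp uses at most $T_*+o(\ell)$ products. With $q$ known, it succeeds whp using at most $T_0+o(\ell)$ products.*

*Proof.* The algorithm is rotation invariant, so all estimates are uniform in $U$. We have $\hat\sigma\to1$ in probability. By Lemma 3.1(a) and interlacing, at most $q$ Ritz values are ever selected.

Let $T_1$ be the value of $T_*$ at $a=0$. We first show that (3.1) fails for $k\le T_1/2$. If such a $k$ meets the first condition in (3.1), then some $\theta\in\Theta$ satisfies

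$$\tfrac12\le 2i/u(\theta)\le m(\theta)+\tfrac12\qquad(k-w\le i\le k).$$

Thus $d_i\le\frac12$ throughout the window. The function $i\mapsto d_i$ is piecewise linear, with boundedly many pieces and slopes of modulus at least $c/\ell$. The window therefore contains $i,j$ with $d_i\le d_j-c/\sqrt\ell$. Proposition 3.2 gives $\beta_i^2-\beta_j^2\ge e^{c\sqrt\ell}p^{-1/2}$, with a smaller $c$. The $\beta$'s are bounded, so (3.1) fails.

For $T_1/2<k\le C\ell$, Lemma 3.3 shows that $Y$ has exactly $q$ columns. The selected Ritz values are separated from the remaining spectrum by a constant. The residual test and the Davis–Kahan theorem then give $\|(I-P)Y\|^2\le C\epsilon/\ell\le\epsilon$.

Finally, evaluate $T_*$ with $\log(1/\epsilon)/\ell$ in place of $a$, which changes it by $o(\ell)$, and take $k=\lceil T_*/2\rceil+2w$. Then $d_i\ge\frac12+c/\sqrt\ell$ in the window, so $\beta_i^2=1+\tilde O(p^{-1/2})$ and (3.1) holds. The squared residual is at most $C\|(I-P)Y\|^2=\tilde O(\epsilon e^{-c\sqrt\ell})$. The algorithm has therefore stopped by step $k$.

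For known $q$, the residual test again ensures success, and the same estimate applies at $k=\lceil T_0/2\rceil+w$. ∎

### 4.2 Optimality

**Theorem 4.2.** *Fix an instance and $\delta>0$, and let $U$ be uniformly distributed. Every consistent algorithm whp uses at least $(1-\delta)T_*$ products, even if it knows $\sigma$. An algorithm that also knows $\Theta$, and succeeds whp, uses at least $(1-\delta)T_0$ products whp.*

We state four lemmas, proved in Appendix B, and then deduce the theorem. The first three concern a single strength $\theta$. Let $\mathbb P_m$ denote the model

$$X=N+\mu U_1U_2^T,\qquad\mu^2=\theta\sqrt{pn}.$$

Here $N$ is an $n_1\times n_2$ standard Gaussian matrix, with $n_1=p-O(1)$ and $n_2=n-O(1)$. The $U_\nu$ are independent uniform orthonormal $m$-frames.

Assign the indices $1,\dots,D$ alternately to sides 1 and 2. Let $[M]$ denote $M$ with its entries between opposite sides set to zero. A subscript $t$ on $\Omega$ or $L$ denotes the leading $t\times t$ block.

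**Lemma 4.3 (reduction).** *Under $\mathbb P_m$, the run of an algorithm making $T=O(\ell)$ products can be represented as a function of an independent seed and a matrix*

$$\Omega=W+[LZZ^TL^T],\qquad L=(I-\mu K)^{-1},\tag{4.1}$$

*of order $D=O(\ell)$, with the following properties.*

1. *$Z$ is a $D\times m$ standard Gaussian matrix. $W=[W]$ has two standard Wishart blocks, with $n_1-m$ and $n_2-m$ degrees of freedom. These three matrices are independent.*
2. *$K$ is strictly lower triangular, links only opposite sides, and has at most $T$ nonzero rows. Its row $t$ is a function of $\Omega_{t-1}$ and the seed. Also $K\Omega K^T\preceq I$.*
3. *The nonzero rows of $K$ correspond to the orthonormalized queries $v$, and the corresponding rows of $KLZ$ are the overlaps $v^TU_\nu$.*

*The functions involved are the same under $\mathbb P_m$ and $\mathbb P_{m+1}$.*

Whp each block of $W$ is within $\ell\sqrt p$ of $n_\nu I$; we call such a $W$ *typical*. Set all later rows of $K$ to zero once a block of $\Omega_t$ has an eigenvalue below $n_\nu-\ell\sqrt p$. Since $\Omega\succeq W$, this changes the run with probability $o(1)$ in either model.

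Put $\kappa_i(t)=s_i(L_t)^2$ and $\kappa_i=\kappa_i(D)$. These numbers are observable. They measure how strongly the algorithm has amplified successive directions.

**Lemma 4.4 (budget).** *For fixed $r$ and $\theta'>\theta$,*
$$\kappa_1\cdots\kappa_r\le C\theta'^{\,T},\qquad\kappa_i(t)\le C\big(1+\kappa_i(t-1)\big).$$
*If $m\ge1$ and $Q$ is an orthonormal basis of the left queries, then whp $s_m(Q^TU_1)^2=\tilde O(\kappa_m/p)$.*

The next lemma is the central step. It places no restriction on $\kappa_1,\dots,\kappa_m$, so it applies even after $m$ directions have been recovered.

**Lemma 4.5 (a hidden spike).** *Fix $m\ge0$ and $0<\delta<\frac12$. Let $\mathcal A$ be a sequence of events determined by $\Omega$ and the seed. If $\mathbb P_{m+1}(\mathcal A)\to0$, then*
$$\mathbb P_m\big(\mathcal A\cap\{\kappa_{m+1}\le p^{1/2-\delta}\}\big)\to0.$$

**Lemma 4.6 (refinement).** *In the covariance model, let $\mathcal Q_t$ be the span of the left queries among the first $t$ products. Fix $\theta'>\theta$. Whp, for every column $\phi$ of $\Phi_\theta$ and all $t\le t'\le C\ell$,*
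$$\mathrm{dist}^2(\phi,\mathcal Q_{t'})\ge c\,\theta'^{\,-(t'-t)}\,\mathrm{dist}^2(\phi,\mathcal Q_t).$$

*Proof of Theorem 4.2.* Fix $\theta\ge\theta_*$ and let $m=m(\theta)$, which may be zero. Truncate the algorithm after $C\ell$ products. If it returns $q$ columns, append them as $q$ further left queries.

*Isolating one strength.* Write $X=N+U\Lambda^{1/2}H^T$ with $H$ standard Gaussian. The polar decomposition is $H=\sqrt n\,VR$, where $V$ is a uniform frame independent of $R$, and $\|R-I\|=O_P(n^{-1/2})$. Replacing $R$ by $I$ shifts the conditional mean of $X$ by $O_P(1)$ in Frobenius norm. The two laws of $(X,U,V)$ are therefore mutually contiguous: they have the same events of vanishing probability.

After this replacement, reveal the columns of $U$ and $V$ belonging to other strengths, and their products with $X$. The compression of $X$ to their orthogonal complements has law $\mathbb P_m$. Adding a spike of strength $\theta$ changes this to $\mathbb P_{m+1}$. The revealed data are independent of the compression and have the same law in both cases, so we include them in the seed.

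*The bound $(m+\frac12)u(\theta)$.* Let $\mathcal A$ be the event that a consistent algorithm returns $q$ columns within $(m+\frac12-3\delta)u(\theta)$ products, and truncate it at that budget. Consistency on the enlarged instance gives $\mathbb P_{m+1}(\mathcal A)\to0$. By Lemma 4.5, $\kappa_{m+1}>p^{1/2-\delta}$ on $\mathcal A$, up to an event of vanishing $\mathbb P_m$-probability.

If $m\ge1$, success implies $s_m(Q^TU_\theta)\ge c$ whp, by Lemma 3.1(b). By Lemma 4.4, this overlap forces $\kappa_m\ge p^{1-o(1)}$. Together with $\mathcal A$, it therefore gives

$$\kappa_1\cdots\kappa_{m+1}\ge p^{m+1/2-\delta-o(1)}.$$

But for $\theta'$ close to $\theta$, Lemma 4.4 bounds this product by $Cp^{m+1/2-2\delta}$. So the probability of succeeding within the budget tends to zero.

*The bound $(m+a)u(\theta)$, for $m\ge1$.* Let $t_0=\lfloor(m-\delta)u(\theta)\rfloor$. Lemma 4.4, applied to the first $t_0$ products, gives $\kappa_m\le p^{1-c}$ and hence $s_m(Q^TU_\theta)\to0$. By Lemma 3.1(b), some column $\phi$ of $\Phi_\theta$ has $\mathrm{dist}(\phi,\mathcal Q_{t_0})\ge c$. Success after $T$ products implies $\mathrm{dist}^2(\phi,\mathcal Q_{T+q})\le\epsilon$. Thus $T+q>t_0$, and Lemma 4.6 gives

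$$T+q-t_0\ge\frac{\log(1/\epsilon)-C}{\log\theta'}.$$

This argument uses success on the given instance only.

Let $\theta'\downarrow\theta$ and $\delta\downarrow0$, and maximize the two bounds over $\theta$. ∎

## 5 Examples

The table gives the optimal costs in units of $u(\theta_*)$, when the weakest spike has strength $\theta_*$.

| Spikes | Accuracy exponent | Dimension known | Dimension unknown |
|---|---|---|---|
| $q$ distinct | $a=0$ | $1$ | $3/2$ |
| $q$ distinct | $a=1/4$ | $5/4$ | $3/2$ |
| $q$ distinct | $a\ge1/2$ | $1+a$ | $1+a$ |
| $q$ equal | $a=0$ | $q$ | $q+1/2$ |

In general, the dimension is free to first order if and only if $a\ge\frac12$ and $T_0\ge u(\theta_*)/2$.

Counting alone is cheaper than the joint task. Suppose $\sigma$ is known. Take $k=\lceil u(\theta_*)/4\rceil+w$ and form $x_b=\pi_k(A)g_b$ for independent probes $g_1,g_2,\dots$. By Lemma 3.1, the Gram matrix of $x_1,\dots,x_b$ minus the identity equals that of $Px_1,\dots,Px_b$, up to $\tilde O(p^{-1/2})$. Whp its least eigenvalue is at least $e^{c\sqrt\ell}p^{-1/2}$ for $b\le q$, and is $\tilde O(p^{-1/2})$ for $b=q+1$. This finds $q$ with $(q+1)u(\theta_*)/2+o(\ell)$ products. So for one spike of strength $\theta_*$ and $a=0$, either task alone can be done in one unit, while both together need $3/2$.

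These results are asymptotic, for fixed $q$ and white Gaussian noise. We do not treat growing rank or rounding errors.

## Appendix A. Proofs for the derivation

**Proof of Lemma 3.1.** Write $S_n=\Sigma^{1/2}S_0\Sigma^{1/2}$, with $S_0$ a white sample covariance matrix. By rotation invariance, take $U$ uniform and independent of $S_0$. We use two published facts:

- The Kolmogorov distance from the spectral distribution of $S_0$ to the Marchenko–Pastur law $\mathrm{MP}_\gamma$ is $O_P(p^{-1/2})$ [18].
- Whp the nonzero eigenvalues of $S_0$ lie within $\tilde O(p^{-1/2})$ of $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$ [19].

We also use the Stieltjes transform identity

$$\int\frac{z}{z-x}\,d\mathrm{MP}_\gamma(x)=1+\frac1{\sqrt\gamma\,\theta}\qquad\text{at }z=z(\theta).\tag{A.1}$$

(a) Interlacing gives $\lambda_i(S_0)\le\lambda_i(S_n)\le\lambda_{i-q}(S_0)$ for $i>q$, and hence the bound on $\alpha_{q+1}$. The matrix $S_n-z$ is congruent to $S_0-z\Sigma^{-1}$. For $z>\|S_0\|$, a Schur complement therefore shows that the number of eigenvalues of $S_n$ above $z$ equals the number of positive eigenvalues of

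$$M(z)=zU^T(z-S_0)^{-1}U-I-\Lambda^{-1}.$$

By (A.1), uniformly for bounded $h$,

$$M\big(z(\theta+h/\sqrt p)\big)=\frac I{\sqrt\gamma\,\theta}-\Lambda^{-1}+\frac1{\sqrt p}\Big(\Xi-\frac{hI}{\sqrt\gamma\,\theta^2}+o_P(1)\Big).$$

By the central limit theorem for quadratic forms in a uniform frame, $\Xi$ is a tight scalar matrix plus a matrix converging in law to a nonzero multiple of the Gaussian orthogonal ensemble (GOE). Eliminate the blocks of other strengths by another Schur complement. The numbers $\sqrt p(\vartheta_i-\theta)$ with $\theta_i=\theta$ are then, up to $o_P(1)$, the eigenvalues of the corresponding block of $\sqrt\gamma\theta^2\Xi$. GOE eigenvalues are almost surely distinct, which proves (a).

(b) A unit vector $x$ in the range of $\Phi_\theta$ satisfies

$$z(\theta)-o(1)\le x^TS_nx\le\|S_0\|\big(1+\|\Lambda\|\,\|U^Tx\|^2\big),$$

so $\|U^Tx\|\ge c$. For an eigenpair $(z,\phi)$, the eigenvalue equation gives $M(z)\Lambda(I+\Lambda)^{-1/2}U^T\phi=0$. For a column of $\Phi_\theta$, the entries of $U^T\phi$ belonging to other strengths are therefore $o(1)$. This proves (b).

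(c) On $[-2,2]$ enlarged by $\tilde O(p^{-1/2})$, the polynomial $\pi_i\pi_j$ has supremum and total variation $\tilde O(1)$. If $p>n$, the $p-n$ zero eigenvalues match the atom of $\mathrm{MP}_\gamma$ exactly, and $|\pi_j|=\gamma^{-j/2}$ there. Interlacing and integration by parts give

$$p^{-1}\mathrm{tr}\,(I-P)\pi_i(A)\pi_j(A)=\delta_{ij}+\tilde O(p^{-1/2}).$$

Given $A$, each form in (c) has variance $\tilde O(1/p)$. Chebyshev's inequality and a union bound finish the proof. ∎

**Proof of Lemma 3.3.** With $J$ as in Proposition 3.2, differentiating the principal minor expansion and using (3.3) gives

$$\mathrm{tr}\,(I+\tilde F_k^T\tilde F_k)^{-1}=\mathbb E(q-|J|)=\tilde O(p^{-\rho_k}).$$

Hence $s_q(F_k)^{-2}=\tilde O(p^{-\rho_k})$. For a unit vector $y$ in the range of $P$, let $b$ be the least-norm solution of $F_k^Tb=(\phi_i^Ty)_i$, and put $x=\sum_jb_j\pi_j(A)g$. Then $Px=y$ and

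$$\|(I-P)x\|^2=b^T(I+E_k)b=\tilde O(p^{-\rho_k}).$$

The map $y\mapsto x$ is linear. By the min-max principle, the top $q$ Ritz values are within $\tilde O(p^{-\rho_k})$ of the $\alpha_i$. Conclude with the inequality

$$(\alpha_q-\alpha_{q+1})\|(I-P)Y\|_F^2\le\sum_{i\le q}\alpha_i-\mathrm{tr}\,Y^TAY.\qquad∎$$

## Appendix B. Proofs for the analysis

**Proof of Lemma 4.3.** Orthonormalize the queries on each side, skipping those whose answers are already known. Given the frames and the past, the compression of $N$ to the orthogonal complements of the queries is standard Gaussian. So the answer to a new query $v$ on side $\nu$ can be generated from

$$y=\xi+\mu U_{\nu'}U_\nu^Tv,\tag{B.1}$$

where $\nu'$ is the other side and $\xi$ is a fresh standard Gaussian vector. One projects $y$ off the earlier queries of side $\nu'$ and adds the known components along them.

We keep a list $y_1,\dots,y_D$, with alternating sides, of these answers and some *blank* entries. A blank entry is a standard Gaussian vector in the span of the earlier entries of its side, plus $\chi e$. Here $e$ is a chosen unit vector orthogonal to that span, and $\chi$ is the length of an independent standard Gaussian vector in the complement. Before each query, insert a blank whose $e$ puts the query in the span of the list. Further blanks pad the list to a fixed length, and $q+1$ of them begin it.

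Let $\Omega$ hold the inner products within each side, and let $\eta_t=U_\nu^Ty_t$ for $y_t$ on side $\nu$. By induction, given the list and the $\eta_t$ so far, the frames are independent and uniform subject to these constraints. Indeed, a blank is chosen without reference to the frames, and the density of an answer $y_t$ depends on them only through $\eta_1,\dots,\eta_t$.

This conditional law is invariant under rotations that fix the list, which has two consequences.

- A blank extends $(\Omega,\eta)$ with the same law as (B.1) with $v=0$.
- The new direction in an answer is uniform and independent of the extension of $(\Omega,\eta)$, so it can be drawn from the seed.

Thus the list, and with it the run, is a nonanticipating function of $\Omega$ and the seed. The law of $(\Omega,\eta)$ is the same as if each $y_t$ were (B.1) with $v=\sum_{r<t}K_{tr}y_r$, where the rows of $K$ for blanks are zero. In that process,

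$$\eta_t=U_\nu^T\xi_t+\mu\sum_{r<t}K_{tr}\eta_r.$$

So $\eta=LZ$, where $Z$ has rows $\xi_t^TU_\nu$. The components of the $\xi_t$ orthogonal to the frames give the independent matrix $W$. Orthonormality of the queries gives $K\Omega K^T\preceq I$. ∎

**Proof of Lemma 4.4.** By property 2 and the truncation of $K$, the block of $K$ with columns on side $\nu$ has squared norm at most $(1+o(1))/n_\nu$. Let $G$ be diagonal, with entry $n_\nu^{-1/4}$ on side $\nu$. Then $G$ has bounded condition number, and $B=\mu GKG^{-1}$ satisfies $\|B\|^2\le\theta+o(1)$. Ordering the zero rows first,

$$(I-B)^{-1}=\begin{pmatrix}I&0\\0&(I-B_0)^{-1}\end{pmatrix}\begin{pmatrix}I&0\\B_1&I\end{pmatrix}.$$

The second factor is bounded, and $B_0$ is strictly lower triangular of order at most $T$. For a small $c>0$,

$$(I-B_0)^T(I-B_0)+cI\preceq\theta'\,(I-B_0/\theta')^T(I-B_0/\theta'),$$

because the difference is $(1-1/\theta')(\theta'I-B_0^TB_0)-cI$. Both triangular matrices have determinant one. Taking determinants gives

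$$\prod_i\Big(1+c\,s_i\big((I-B_0)^{-1}\big)^2\Big)\le\theta'^{\,T},$$

which proves the first bound.

Row $t$ of $L$ is a coordinate vector plus a combination of earlier rows, with coefficient vector of bounded norm. This proves the second bound. Finally, $Q^TU_1$ is a submatrix of $KLZ$, with $\|K\|^2\le C/p$ and $\|Z\|\le\ell$ whp. ∎

**Proof of Lemma 4.5.** All estimates below are uniform in the seed. For fixed $Z$, the map $W\mapsto\Omega$ is triangular with unit Jacobian. So $(\Omega,Z)$ has density

$$\varphi(Z)\,\mathsf w_m\big(\Omega-[LZZ^TL^T]\big),\qquad L=L(\Omega),\tag{B.2}$$

where $\varphi$ is the standard Gaussian density and $\mathsf w_m$ is the density of $W$. The same formula holds for the first $t$ indices, and hence at stopping times of $(\Omega_t)$.

We use two properties of $\mathsf w_m$.

(i) *A perturbation of trace norm at most $p^{1/2-c}$ changes its value at a typical $W$ by a factor $1+o(1)$.* For a block of order $b$, the gradient of the log density is $\frac12\big((n_\nu-m-b-1)W^{-1}-I\big)$. Its norm is $O(\ell/\sqrt p)$ along the perturbation.

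(ii) *At such points, $\mathsf w_{m+1}/\mathsf w_m=1+o(1)$.* The ratio is proportional to $(\det W)^{-1/2}$, so it is constant there up to a factor $1+o(1)$. Both laws give the typical set probability $1-o(1)$, which fixes the constant.

Let $R_j(t)$ hold the top $j$ right singular vectors of $L_t$, padded with zeros. Put

$$\mathrm{vol}_j(t)=\det\big(R_j(t)^TZZ^TR_j(t)\big)^{1/2},\qquad\mathrm{vol}_0=1.$$

We will show that $\mathrm{vol}_m(D)$ acts as a likelihood ratio, and that adaptivity cannot make it small.

*Step 1: weakly amplified directions remain Gaussian.* Let $i<j\le m$ and let $\tau$ be a stopping time. Let $\mathcal E$ be an event determined at time $\tau$, on which $\kappa_{i+1}(\tau)\le p^{1/2-c}$. We claim that, for $v>0$,

$$\mathbb P_m\big(\mathcal E,\ \mathrm{vol}_j(\tau)<v\,\mathrm{vol}_i(\tau)\big)\le\Pr\big(\det(\Gamma\Gamma^T)^{1/2}<v\big)+o(1),\tag{B.3}$$

where $\Gamma$ is a $(j-i)\times(m-i)$ standard Gaussian matrix.

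Fix $\Omega_\tau$ and keep only the first $\tau$ rows of $Z$. Let $\Pi$ project $\mathbb R^m$ onto the row space of $R_i^TZ$. Under $\varphi$, given $Z\Pi$, the matrix $Z(I-\Pi)$ is standard Gaussian among matrices with columns orthogonal to $R_i$ and rows in $\ker\Pi$. Resample this part to obtain $Z'$. The pair $(Z,Z')$ is exchangeable under $\varphi$.

The matrices $LZZ^TL^T$ and $LZ'Z'^TL^T$ share the term $LZ\Pi Z^TL^T$. Their difference therefore has trace norm at most

$$\kappa_{i+1}(\tau)\big(\|Z\|_F^2+\|Z'\|_F^2\big).$$

Whp $W$ is typical and both Frobenius norms are at most $\ell$. In that case, by (i), exchanging $Z$ and $Z'$ changes the Wishart factor in (B.2) by $1+o(1)$. So we may replace $Z$ by $Z'$ on the left of (B.3), at a cost of $o(1)$. For $Z'$, the ratio $\mathrm{vol}_j/\mathrm{vol}_i$ has exactly the law of $\det(\Gamma\Gamma^T)^{1/2}$. This proves (B.3).

*Step 2: the volume is not small.* Put $b_j=p^{1/2-j\delta/(m+1)}$ for $1\le j\le m+1$. Let $\tau_j$ be the first $t$ with $\kappa_j(t)>b_j$, or $D$ if there is none.

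Suppose that $\tau_i<t$ and $\kappa_{i+1}(t)\le Cb_{i+1}$. The padded matrices $L_t^TL_t$ increase with $t$, because $L$ is lower triangular. For a unit vector $x\perp R_i(t)$, we get

$$b_i\|R_i(\tau_i)^Tx\|^2\le\|L_{\tau_i}x\|^2\le\|L_tx\|^2\le Cb_{i+1}.$$

The ranges of $R_i(\tau_i)$ and $R_i(t)$ thus differ by an angle $O(p^{-c})$. When $\|Z\|\le\ell$, it follows that

$$\mathrm{vol}_i(t)=\mathrm{vol}_i(\tau_i)+o(1).\tag{B.4}$$

We show by induction on $j\le m$ that $1/\mathrm{vol}_j(\tau_j)=O_P(1)$. Let $i<j$ be the largest index with $\tau_i<\tau_j$, or $i=0$ if there is none. This index is determined at time $\tau_j$. Since $\tau_{i+1}\ge\tau_j$, Lemma 4.4 gives $\kappa_{i+1}(\tau_j)\le Cb_{i+1}$. Now (B.4) and the induction hypothesis control $\mathrm{vol}_i(\tau_j)$, and (B.3) controls $\mathrm{vol}_j(\tau_j)/\mathrm{vol}_i(\tau_j)$. Summing over the finitely many values of $i$ completes the induction.

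Let $\mathcal B=\mathcal A\cap\{\kappa_{m+1}\le b_{m+1}\}$. On $\mathcal B$, either $\tau_m=D$ or (B.4) applies with $i=m$ and $t=D$. Hence

$$\lim_{v\downarrow0}\ \limsup_{p\to\infty}\ \mathbb P_m\big(\mathcal B,\ \mathrm{vol}_m(D)<v\big)=0.\tag{B.5}$$

For $m=0$ this is trivial.

*Step 3: adding a spike.* Fix $\Omega\in\mathcal B$ and put $R=R_m(D)$. Let $Z^+$ be a $D\times(m+1)$ standard Gaussian matrix. Rotate its columns so that the last column of $R^TZ^+$ vanishes, choosing the rest of the rotation uniformly. Call the result $(Z,\zeta)$. Then

$$Z^+Z^{+T}=ZZ^T+\zeta\zeta^T,$$

and $\zeta$ is standard Gaussian on $R^\perp$, independent of $Z$.

The matrix $R^TZZ^TR$ is Wishart with $m+1$ degrees of freedom instead of $m$. The law of $Z$ is otherwise that of a standard Gaussian matrix. So $Z$ has density $\varphi(Z)\,\mathrm{vol}_m(D)/c_m$, where $c_m$ depends only on $m$. By (B.2),

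$$\mathbb P_{m+1}(\mathcal B)=\int_{\mathcal B}\int\varphi(Z)\frac{\mathrm{vol}_m(D)}{c_m}\,\mathbb E_\zeta\,\mathsf w_{m+1}\big(\Omega-[LZZ^TL^T]-[L\zeta\zeta^TL^T]\big)\,dZ\,d\Omega.$$

Here $\|L\zeta\|^2\le p^{1/2-\delta}\|\zeta\|^2$. Restrict to $\|\zeta\|\le\ell$, to $\mathrm{vol}_m(D)\ge v$, and to typical $\Omega-[LZZ^TL^T]$. Properties (i) and (ii) give

$$\mathbb P_{m+1}(\mathcal B)\ge\frac v{2c_m}\Big(\mathbb P_m\big(\mathcal B,\ \mathrm{vol}_m(D)\ge v\big)-o(1)\Big).$$

The left side tends to zero. With (B.5), this gives $\mathbb P_m(\mathcal B)\to0$. ∎

**Proof of Lemma 4.6.** Write $X=N+U\Lambda^{1/2}H^T$. Let $\phi,\phi'$ be left and right singular vectors of $X/\sqrt n$ with singular value $\sqrt z$, so that $z=z(\theta)+o(1)$. At time $t$, let $x_1,x_2$ be their projections off the left and right query spans. Let $N'$ be the corresponding compression of $N/\sqrt n$.

Given $U$, $H$ and the past, $N'$ has independent $\mathcal N(0,1/n)$ entries. The singular vector equations give

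$$\sqrt z\,x_1=N'x_2+b_1,\qquad\sqrt z\,x_2=N'^Tx_1+b_2,$$

where $b_1,b_2$ lie in spaces of dimension $O(\ell)$ determined by the conditioning. With $G_1=(z-N'N'^T)^{-1}$ and $G_2=(z-N'^TN')^{-1}$,

$$x_1=G_1(\sqrt z\,b_1+N'b_2),\qquad x_2=G_2(\sqrt z\,b_2+N'^Tb_1).$$

Replacing $z$ by $z(\theta)$ changes these operators by $o(1)$. The law of $N'$ is invariant under independent left and right rotations. So on the two small spaces, the entries of the quadratic forms $\|x_\nu\|^2$ have variance $O(1/p)$ about their rotational averages. Chebyshev's inequality gives whp, for all $t\le C\ell$,

$$\|x_1\|^2=(1+o(1))\Big(\frac{t_1\|b_1\|^2}p+\frac{t_0\|b_2\|^2}n\Big),\qquad\|x_2\|^2=(1+o(1))\Big(\frac{t_0\|b_1\|^2}p+\frac{t_2\|b_2\|^2}n\Big),$$

where $t_0=\mathrm{tr}\,N'N'^TG_1^2$ and $t_\nu=z\,\mathrm{tr}\,G_\nu^2=t_0+\mathrm{tr}\,G_\nu$. By (A.1) and its derivative, up to $o(1)$,

$$\frac{t_0}n=\frac1{\theta^2-1},\qquad\frac{\mathrm{tr}\,G_1}n=\frac{\sqrt\gamma}{\theta+\sqrt\gamma},\qquad\frac{\mathrm{tr}\,G_2}n=\frac1{1+\sqrt\gamma\,\theta}.$$

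Put $r=(1+\sqrt\gamma\,\theta)/(\theta+\sqrt\gamma)$. Then $t_1/t_0=\theta r+o(1)$ and $t_2/t_0=\theta/r+o(1)$. So at all times, $\|x_1\|^2$ and $r\|x_2\|^2$ are within a factor $\theta'$ of each other. A query changes only one of them. Their minimum therefore decreases by a factor of at most $\theta'$ per query, which proves the lemma. ∎
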